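# Analytic continuation of the exponential penalty trajectory in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the linear program $\min\{c'x: Ax\leqslant b\}$ has a nonempty bounded optimal set, the minimizer $x(r)$ of its exponential penalty function converges as $r\downarrow0$ to an optimal solution called the centroid. We ask what the limit becomes when $x(r)$ is first continued analytically along a loop in the complex $r$-plane. If $A$ is rational or generic, and $b$ avoids countably many hyperplanes, we determine all the possible limits, with no further restriction on $c$. For nondegenerate $c$ the feasible limits are exactly the vertices of the feasible polyhedron, so that a single trajectory reaches every vertex. This last statement also holds for all rational $A$ and $b$ when $c$ is generic. Finally, two generic programs with the same penalized optimal values differ only by an affine change of variables and the order of their constraints.

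*AMS Subject Classification*: 90C05, 90C31, 32S55

*Keywords*: Linear programming; Exponential penalty; Centroid; Analytic continuation; Monodromy

## 1. Introduction

A path-following method for linear programming traces a real arc which is a small part of a complex curve. For the logarithmic barrier this curve is algebraic and well understood. De Loera, Sturmfels and Vinzant [3] computed its equations and showed that, for a generic objective and right-hand side, it passes through every vertex of the arrangement of constraint hyperplanes, feasible or not.

The exponential penalty has been studied mostly for real values of its parameter. Suppose that the program

$$\text{(LP)}\qquad \min_x\{c'x: Ax\leqslant b\}$$

has a nonempty bounded optimal set, let $P$ be its feasible polyhedron, and let $x(r)$ minimize

$$f_r(x)=c'x+r\sum_i\exp[(A_ix-b_i)/r].$$

Cominetti and San Martín [2] proved that $x(r)=x^*+rd^*+\eta(r)$, where $x^*$ is the *centroid* of the optimal face and $\eta(r)$ decays exponentially as $r\downarrow0$. Weed [18] made the rate explicit for the dual trajectory. Sturmfels, Telen, Vialard and von Renesse [16] showed that for integer $A$ and $b$ the dual trajectory lies on an algebraic curve, and bounded its degree. For irrational data the curve is in general transcendental.

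Since $x(r)$ is analytic, we may carry it along a loop in $\mathbb C\setminus\{0\}$ before letting $r\downarrow0$. *Where does it converge then?* We have not found this question in the literature. For $\min\{x:-1\leqslant x\leqslant1\}$ we have

$$x(r)=-r\operatorname{arsinh}(\tfrac12e^{1/r})\to-1 .$$

A loop around a solution of $e^{1/r}=2\mathrm i$ turns this function into $-x(r)-\pi\mathrm ir$, which tends to $+1$. The loop has performed a pivot. On the square $[-1,1]^2$ with $c=(1,1)'$, however, the identity $x_1(r)=x_2(r)$ survives continuation, and two vertices are never reached.

Our main result, Theorem 5.3, shows that such failures are exceptional. Let $A$ be rational, or real and outside a certain algebraic hypersurface, and let $b$ avoid a countable union of hyperplanes depending only on $A$. Then the possible limits are exactly the points of an explicit set, which we call *signed centroids*. Each of them is approached with an expansion like that of [2]. The objective may be degenerate, so the theorem covers, for instance, entropic optimal transport with generic costs and arbitrary positive marginals.

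If moreover $c$ lies in no proper subspace spanned by rows of $A$, *the limits reached with bounded multipliers are exactly the vertices of $P$*. In this sense the exponential trajectory distinguishes $P$ from the other cells of the arrangement.

Two further results complete the picture. By Theorem 6.1, every vertex is reached for all rational $A$ and $b$, however degenerate, provided $c$ is generic. By Theorem 7.1, the scalar function $f_r(x(r))$ determines the program within an explicit generic class.

Several ingredients are known. The function $f_r/r$ is the equivariant potential of toric mirror symmetry. In that subject local stationary points attached to vertices are familiar (see e.g. [9]), and limits of stationary points for $c=0$ are studied in [5, 10]. The balanced vectors of Section 2 form a Bergman fan [1], and signed centroids are modelled on Kohlberg's criterion for the nucleolus [11].

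The issue here is whether all these local solutions are branches of one function of the single variable $r$. For rational exponents this is akin to the toric Bertini theorem [4], and our argument for rational $A$ is in the spirit of Ritt [13]. For irrational $A$ there is in general no algebraic model, and we prove a connectedness theorem instead. Its closest relatives are the Lefschetz theorems of Simpson [15] and Rodríguez-Guzmán [14]. These concern the leaves of one closed form, whereas our curves have arbitrary codimension.

Section 2 introduces branches and signed centroids, and Section 3 studies solutions near $r=0$. The connectedness theorem is proved in Section 4 and the main result in Section 5. Sections 6 and 7 contain the two complements.

## 2. Branches and signed centroids

Throughout, $A$ is a real $m\times n$ matrix of rank $n$ with rows $A_i$, $i\in I:=\{1,\dots,m\}$, and $k:=m-n$. We always assume that $c$ is *admissible*, meaning that the optimal set of (LP) is nonempty and bounded. If $b=Ax_0$, then $P$ is a cone with apex $x_0$ and $x(r)=x_0+rd$ for a fixed $d$. We exclude this trivial case, so that $b\notin\operatorname{range}A$ and $k\geqslant1$.

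We use two facts from [2]: $x(r)$ is the only real solution of

$$c+\sum_{i\in I}\exp[(A_ix-b_i)/r]A_i'=0,\tag{1}$$

and it converges to a point $x^*\in P$. It is analytic in $r>0$ by the implicit function theorem. The exponentials in (1) are called the *multipliers*.

**Definition 1.** A *branch* is an analytic function $\tilde x:(0,r_0)\to\mathbb C^n$ obtained from $x(r)$ by analytic continuation along a path in $\mathbb C\setminus\{0\}$. If it converges as $r\downarrow0$, its limit is a *terminal point*.

Put $t=1/r$, $y=x/r$ and $u=Ay-tb$. Exponentials and logarithms of vectors will be taken entrywise. Equation (1) says that $u$ lies in the intersection of

$$M:=\{u\in\mathbb C^m:c+A'e^u=0\},\qquad W:=\{Ay-tb:(y,t)\in\mathbb C^{n+1}\}.$$

We use $(y,t)$ as coordinates on $W$. The set $M$ is a closed complex submanifold of dimension $k$, with tangent spaces $T_u=\{\tau:A'\operatorname{diag}(e^u)\tau=0\}$. For $u\in M$,

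$$u+\xi\in M\iff e^\xi-1\in T_u.\tag{2}$$

Let $L:=\{\lambda\in\mathbb C^m:c+A'\lambda=0\}$. The quotient $M/2\pi\mathrm i\mathbb Z^m$ is the complement in $L$ of the coordinate hyperplanes, which is connected. Hence the translations by $2\pi\mathrm i\mathbb Z^m$ permute the connected components of $M$ transitively.

We shall use the following *continuation principle*. If the graphs of two holomorphic functions $y(t)$ lie in the same connected smooth complex curve, then each is a continuation of the other along a path avoiding $t=0$. Indeed, the points of the curve where $t$ or $\mathrm dt$ vanishes are isolated, and removing them does not disconnect it.

To describe the limits we treat $c$ as an additional row. Let $\bar I:=\{0\}\cup I$ and

$$K:=\Big\{\lambda\in\mathbb C^{\bar I}:\lambda_0c+\sum_{i\in I}\lambda_iA_i'=0\Big\},$$

a space of dimension $k+1$. For $S\subset\bar I$, let $K(S)$ be the subspace of vectors supported in $S$. We extend every $w\in\mathbb R^m$ by $w_0=0$, denote its level sets in $\bar I$ by $J_0,J_1,\dots$ in order of decreasing value, and put $S_j:=J_0\cup\dots\cup J_j$.

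**Definition 2.** A vector $w\in\mathbb R^m$ is *balanced* if each $S_j$ is the support of some vector of $K$. A point $\bar x\in\mathbb R^n$ is a *signed centroid* if $A\bar x-b$ is balanced.

For a balanced vector the spaces $K(S_j)$ are nonzero and strictly increasing, so there are at most $k+1$ level sets.

**Lemma 2.1.** *If $u^\nu\in M$, $\rho_\nu\to+\infty$ and $\operatorname{Re}u^\nu/\rho_\nu\to w$, then $w$ is balanced.*

**Proof.** The vectors $\lambda^\nu=(1,e^{u^\nu})$ lie in $K$. Let $i\in S_j$. If the coordinate $\lambda_i$ vanished on $K(S_j)$, then on $K$ it would be a linear combination of the coordinates $\lambda_l$, $l\notin S_j$. This is impossible, since $\lambda^\nu_l/\lambda^\nu_i\to0$ for these $l$. Thus a generic vector of $K(S_j)$ has support $S_j$. □

We call $c$ *nondegenerate* if it lies in no proper subspace spanned by rows of $A$.

**Proposition 2.2.** *The real part of every terminal point is a signed centroid. In particular, so is $x^*$. If $c$ is nondegenerate, the signed centroids lying in $P$ are exactly the vertices of $P$.*

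**Proof.** The first assertion is Lemma 2.1 with $\rho_\nu=1/r_\nu$. Now let $c$ be nondegenerate and $\bar x\in P$. The set $S_0$ consists of $0$ and the constraints active at $\bar x$. If it is the support of a vector of $K$, then $c$ is a combination of the active rows. These therefore span $\mathbb R^n$, and $\bar x$ is a vertex.

Conversely, if $\bar x$ is a vertex, the rows indexed by $S_j\setminus\{0\}$ span $\mathbb R^n$. By nondegeneracy, the family formed by these rows and $c$ still spans $\mathbb R^n$ after any one member is removed. Hence no coordinate in $S_j$ vanishes identically on $K(S_j)$. □

**Remark.** If $c=0$ and any $n$ rows are independent, the signed centroids are the points where the smallest slack $b_i-A_ix$ is attained at least $n+1$ times. For a polygon described by the unit normals of its sides, these are the nodes of the medial axis.

For irrational matrices we shall need the hypothesis

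(G) no nonzero vector $Ay$, $y\in\mathbb R^n$, is balanced.

Given a partition $\pi$ of $\bar I$ into $p$ blocks, let $V_\pi\subset\mathbb C^m$ be the space of vectors $v$ which, extended by $v_0=0$, are constant on each block. Its dimension is $p-1$.

**Proposition 2.3.** *Hypothesis* (G) *holds for every $c$ in each of the following cases:*

(a) *$A$ lies outside an algebraic hypersurface depending only on $m$ and $n$;*

(b) *$P$ is bounded and each facet of $\operatorname{conv}\{A_1,\dots,A_m\}$ contains $A_i$ for exactly $n$ indices $i$.*

**Proof.** (a) A balanced vector belongs to some $V_\pi$ of dimension $k$. The conditions $V_\pi\cap\operatorname{range}A=\{0\}$ amount to the nonvanishing of finitely many determinants, none of which is identically zero in $A$.

(b) The origin is interior to the convex hull. For $w=Ay\neq0$, the set $S_0$ thus indexes the rows lying on a proper face, and these are linearly independent. □

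## 3. Asymptotic analysis of solutions near zero

For a balanced $w\in W$, write $V$ for the space $V_\pi$ given by its level sets. We call $w$ *simple* if it has $k+1$ level sets and $V\cap W=\mathbb Cw$. In that case $V+W=\mathbb C^m$ by a count of dimensions, and $K$ has a real basis $\mu^0,\dots,\mu^k$ in which $\mu^j$ has support $S_j$. Our hypotheses on $b$ are the following.

(H1) Every balanced vector $Ay-tb$ with $t\neq0$ is simple.

(H2) The distinct positive slacks $\sigma_1<\dots<\sigma_k$ of $x^*$ are linearly independent over $\mathbb Q$.

Under (H1) there are indeed $k$ such slacks. They are the levels that appear in the construction of the centroid in [2].

**Lemma 3.1.** *There is a countable union of hyperplanes $N_A\subset\mathbb R^m$, depending only on $A$, such that* (H1) *and* (H2) *hold whenever $b\notin N_A$ and $c$ is admissible.*

**Proof.** Each time $V_\pi+\operatorname{range}A$ is a proper subspace, put in $N_A$ a hyperplane containing its real points. Let $b\notin N_A$ and let $w=Ay-tb$ be balanced, with $t\neq0$. Then $b\in V+\operatorname{range}A$, so this sum is the whole space. Since $\dim V\leqslant k$, the sum is direct and $w$ is simple.

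Each time $V_\pi\oplus\operatorname{range}A$ is the whole space, consider the $V_\pi$-component of $b$. Its values on the $k$ blocks not containing $0$ are independent linear forms in $b$. Put in $N_A$ the hyperplanes expressing rational relations among them. The decomposition $b=(b-Ax^*)+Ax^*$ then gives (H2). □

**Lemma 3.2.** *In the situation of Lemma 2.1, suppose that $w\in W$ is simple. Then $T_{u^\nu}\to V$. If the $u^\nu$ are real, the entries of $\mu^j$ on $J_j$ all have the same sign.*

**Proof.** Omit the index $\nu$ and write $\lambda=(1,e^u)=\sum_j\alpha_j\mu^j$. For $i\in J_j$ we have $\lambda_i=\alpha_j\mu_i^j+\sum_{l>j}\alpha_l\mu^l_i$. When $l>j$, the entries of $\lambda$ on $J_l$ are negligible compared with those on $J_j$. Downward induction on $j$ therefore gives

$$\lambda_i=\alpha_j\mu^j_i(1+o(1))\quad(i\in J_j),\qquad \alpha_l/\alpha_j\to0\quad(l>j).$$

This proves the assertion on signs. It also shows that $\xi^j:=(\alpha_j\mu_i^j/\lambda_i)_{i\in\bar I}$ tends to the indicator vector of $J_j$. Since $\lambda$ and $\mu^j$ lie in $K$, the vector $(\xi^j_i-\xi^j_0)_{i\in I}$ lies in $T_u$. The limits of these vectors span $V$, and $\dim V=\dim T_u$. □

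**Proposition 3.3.** *Under* (H1), *every terminal point is real, and hence is a signed centroid.*

**Proof.** Let a branch converge to $\bar x$, and put $w=A\operatorname{Re}\bar x-b$. Along the branch, $\dot u(t)=A\dot y(t)-b$ belongs to $T_{u(t)}\cap W$. By Lemma 3.2, the line that it spans tends to $V\cap W=\mathbb Cw$ as $t\to+\infty$. Comparing the coefficients of $b$ we get $\dot y(t)\to\operatorname{Re}\bar x$. Thus $\bar x=\lim y(t)/t=\operatorname{Re}\bar x$. □

We next construct solutions near a given signed centroid $\bar x$, assuming (H1). Let $w=A\bar x-b$. Since $w\notin\operatorname{range}A$, we have

$$\mathbb C^m=V\oplus\operatorname{range}A.\tag{3}$$

For $v\in V$ let $v_{[j]}$ be its value on $J_j$, and define $\varepsilon(v)\in\mathbb C^k$ by $\varepsilon_j(v)=\exp(v_{[j]}-v_{[j-1]})$.

**Definition 3.** A *chart at $\bar x$* is a map with values in $M$ of the form

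$$\chi(v)=v+Ad(\varepsilon(v)),\qquad v\in V,\ \varepsilon(v)\in\Delta,$$

where $\Delta\subset\mathbb C^k$ is a polydisc centered at $0$ and $d:\Delta\to\mathbb C^n$ is holomorphic.

The domain of a chart is convex, and by (3) the chart has a linear left inverse. Its image is therefore open in $M$ and connected. The points $\chi(tw)$ are defined on a right half-plane and lie in $W$. They give the solution

$$\tilde x(r)=\bar x+rd(\varepsilon(w/r))=\bar x+r\bar d+\eta(r)\tag{4}$$

of (1), where $\bar d=d(0)$ and $\eta(r)$ decays exponentially as $r\downarrow0$.

**Proposition 3.4.** *Assume* (H1).

(a) *Every signed centroid has a chart. A translate of its image by a vector of $2\pi\mathrm i\mathbb Z^m$ is the image of another chart at the same point. In particular, the image may be placed in any component of $M$.*

(b) *There is a chart at $x^*$ for which* (4) *is the real trajectory $x(r)$.*

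**Proof.** With $A_0:=0$, we look for $d\in\mathbb C^n$ and $\beta\in\mathbb C^{k+1}$ such that

$$\big(e^{v_i+A_id}\big)_{i\in\bar I}=\sum_le^{v_{[l]}+\beta_l}\mu^l.$$

This implies $v+Ad\in M$. For $i\in J_j$, the $i$th equation reads

$$e^{A_id}=e^{\beta_j}\mu^j_i+\sum_{l>j}\varepsilon_{j+1}\cdots\varepsilon_l\,e^{\beta_l}\mu^l_i .$$

At $\varepsilon=0$ it suffices to solve $A_id-\beta_j=\log\mu_i^j$, for any choice of the logarithms. This is a square linear system of size $m+1$, which is nonsingular by (3). Up to nonzero row factors, its matrix is also the Jacobian of our equations at that solution. The implicit function theorem gives $d(\varepsilon)$.

Given $\kappa\in\mathbb Z^m$, use (3) to write $2\pi\mathrm i\kappa=v^\kappa+Ad^\kappa$, where $v^\kappa\in V$ is purely imaginary. Then $v\mapsto\chi(v-v^\kappa)+2\pi\mathrm i\kappa$ is a chart, because subtracting $v^\kappa$ only rotates each $\varepsilon_j$.

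At $x^*$, Lemma 3.2 allows us to take $\mu^j$ positive on $J_j$. If we use real logarithms, $d(\varepsilon)$ is real for real $\varepsilon$. Then (4) is a real solution of (1), so it equals $x(r)$. □

It remains to show that solutions of the form (4) are branches.

## 4. Connectedness of the complex trajectories

In this section we assume (G) and (H1), so that every nonzero balanced vector of $W$ is simple.

Let $\Phi$ be the orthogonal projection of $\mathbb C^m$ onto $E:=W^\perp$. It has a real matrix, and $\dim E=k-1$. For $\theta\in E$ put

$$\Gamma_\theta:=M\cap\Phi^{-1}(\theta).$$

The trajectory lies in $\Gamma_0$, while $\Gamma_\theta$ corresponds to giving the $i$th penalty term the weight $e^{\theta_i}$. We call $u\in M$ *regular* if $T_u+W=\mathbb C^m$, that is, if $\Phi|_M$ is a submersion at $u$.

The fibers of $\Phi|_M$ are not compact, so properness cannot be used to compare them. Our substitute is (2): the shape of $M$ near $u$ depends only on $T_u$, which ranges in a compact Grassmannian.

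**Lemma 4.1.** *Let $u^\nu\in M$ with $\Phi(u^\nu)$ bounded. Along a subsequence, $T_{u^\nu}$ converges to a space $T$ such that either $T+W=\mathbb C^m$ or $T=T_u$ for some $u\in M$. If $\operatorname{Re}u^\nu$ is unbounded, the first alternative can be achieved.*

**Proof.** If $\operatorname{Re}u^\nu$ is bounded, reduce modulo $2\pi\mathrm i\mathbb Z^m$ and extract a convergent subsequence. Otherwise we may assume that $\|\operatorname{Re}u^\nu\|\to\infty$ and $\operatorname{Re}u^\nu/\|\operatorname{Re}u^\nu\|\to w$. Then $\Phi(w)=0$, and Lemmas 2.1 and 3.2 give $T=V$. □

**Lemma 4.2.** *The nonregular points of each $\Gamma_\theta$ form a discrete set.*

**Proof.** They form a closed analytic subset of $\mathbb C^m$, on which $\operatorname{Re}u$ is bounded by Lemma 4.1. Suppose that it has an unbounded irreducible component $Z$. On $Z$, the positive function

$$\Big|\exp\sum_iu_i^2\Big|=\exp\big(\|\operatorname{Re}u\|^2-\|\operatorname{Im}u\|^2\big)$$

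tends to $0$ at infinity. It is thus nonconstant and attains its maximum, contrary to the maximum principle. Hence every component is compact, and so is a point. □

We need the following local fact.

**Lemma 4.3.** *Let $g:(\mathbb C^{p+1},0)\to(\mathbb C^p,0)$ be a holomorphic germ which is a submersion at every point of $g^{-1}(0)\setminus\{0\}$. If $B$ is a sufficiently small closed ball centered at $0$, then $B\cap g^{-1}(\theta)$ is nonempty and connected for all $\theta$ close enough to $0$.*

**Proof.** For regular values $\theta$ this is Hamm's theorem that the Milnor fiber of an isolated complete intersection singularity of positive dimension is connected [8]; see also [12, Chapter 5].

Near $g^{-1}(0)$ the map $g|_B$ is open, since its fibers have dimension one and are transversal to $\partial B$. Its compact fibers therefore vary continuously in the Hausdorff metric. Regular values are dense, and a limit of connected compact sets is connected. □

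**Lemma 4.4.** *For every bounded $\Omega\subset E$ there are $\rho,\delta>0$ such that, for all $\theta\in\Omega$ and $u\in\Gamma_\theta$:*

(a) *every point of $\Gamma_\theta$ within $4\rho$ of $u$ is in the same component of $\Gamma_\theta$ as $u$;*

(b) *if $\theta'\in E$ and $\|\theta'-\theta\|\leqslant\delta$, then $\Gamma_{\theta'}$ has a point within $\rho$ of $u$.*

**Proof.** Consider the complex manifold of pairs $(T,\tau)$, where $T\subset\mathbb C^m$ is a $k$-dimensional subspace, $\tau\in T$ and $\|\tau\|<1$. The map

$$g(T,\tau):=\big(T,\Phi(\log(1+\tau))\big)$$

takes values in a manifold of dimension one less. Let $T$ be a limit given by Lemma 4.1. If $T+W=\mathbb C^m$, then $g$ is a submersion at $(T,0)$. If $T=T_u$, then by (2) the map $\tau\mapsto u+\log(1+\tau)$ parametrizes $M$ near $u$. Lemma 4.2 then shows that $(T,0)$ is, locally, the only possible critical point of $g$ on its fiber. In both cases Lemma 4.3 applies at $(T,0)$, in local coordinates.

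If (a) fails for every $\rho$, there are $\theta^\nu\in\Omega$ and points $u^\nu,\tilde u^\nu$ in different components of $\Gamma_{\theta^\nu}$, with $\tilde u^\nu-u^\nu\to0$. We may assume $T^\nu:=T_{u^\nu}\to T$ as in Lemma 4.1. For large $\nu$, the connected set $B\cap g^{-1}(T^\nu,0)$ contains $(T^\nu,0)$ and $(T^\nu,e^{\tilde u^\nu-u^\nu}-1)$. Its image under $\tau\mapsto u^\nu+\log(1+\tau)$ joins $u^\nu$ to $\tilde u^\nu$ in $\Gamma_{\theta^\nu}$, a contradiction.

Now fix $\rho$. If (b) fails for every $\delta$, there are $u^\nu\in M$ with $\Phi(u^\nu)\in\Omega$, and $\omega^\nu\to0$ in $E$, such that $\Gamma_{\Phi(u^\nu)+\omega^\nu}$ has no point within $\rho$ of $u^\nu$. Take $T$ as before, and $B$ so small that $\|\log(1+\tau)\|<\rho$ on it. For large $\nu$ the set $B\cap g^{-1}(T^\nu,\omega^\nu)$ is nonempty, which is again a contradiction. □

**Proposition 4.5.** *Assume* (G) *and* (H1), *and let $\theta_0\in E$. Two points of $\Gamma_{\theta_0}$ which lie in the same component of $M$ lie in the same component of $\Gamma_{\theta_0}$.*

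**Proof.** Join the points by a path $\gamma$ in $M$. Let $\Omega$ be a ball centered at $\theta_0$ containing $\Phi\circ\gamma$, and take $\rho,\delta$ from Lemma 4.4.

For $\theta,\theta'\in\Omega$ at distance at most $\delta$, send $u\in\Gamma_\theta$ to the component of a point of $\Gamma_{\theta'}$ within $\rho$ of $u$. By part (a) of the lemma, the result is independent of the point chosen and is locally constant in $u$. We obtain a map $h_{\theta\theta'}$ from the components of $\Gamma_\theta$ to those of $\Gamma_{\theta'}$. By part (a) again, $h_{\theta\theta}$ is the identity, and

$$h_{\theta'\theta''}\circ h_{\theta\theta'}=h_{\theta\theta''}\tag{5}$$

whenever the three parameters are within $\delta$ of each other.

Fix $N$ so large that dividing the segment from any $\theta\in\Omega$ to $\theta_0$ into $N$ equal parts gives steps of length at most $\delta/2$. Let $H_\theta$ be the composition of the corresponding $N$ maps. If $\|\theta-\theta'\|\leqslant\delta/2$, applying (5) to each pair of corresponding steps gives $H_\theta=H_{\theta'}\circ h_{\theta\theta'}$.

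Write $[u]$ for the component of $u$ in its fiber. It follows that $H_{\Phi(u)}[u]$ is locally constant on $M\cap\Phi^{-1}(\Omega)$, hence constant along $\gamma$. Since $H_{\theta_0}$ is the identity, the proof is complete. □

## 5. Continuation towards the signed centroids

Connectedness of $\Gamma_0$ would not be enough, since continuation does not pass from one irreducible component to another through a singular point. We shall find a path in a smooth fiber and use (H2) to transfer it to $\Gamma_0$.

In this section $w=Ax^*-b$, the space $V$ is the one attached to $w$, and $\chi$ is the chart of Proposition 3.4(b). Thus $0\in J_0$ and $w_{[j]}=-\sigma_j$ for $j\geqslant1$. Write $V_{\mathbb R}=V\cap\mathbb R^m$ and $V_{\mathbb Z}=V\cap\mathbb Z^m$. By Kronecker's theorem, (H2) implies that

$$\mathbb Rw+2\pi NV_{\mathbb Z}\ \text{ is dense in }V_{\mathbb R}\quad\text{for every integer }N\geqslant1.\tag{6}$$

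**Proposition 5.1.** *Assume* (H1), (H2) *and* (G). *Then every signed centroid $\bar x$ is the limit of a branch $\bar x+r\bar d+\eta(r)$, with $\eta(r)$ decaying exponentially.*

**Proof.** Let $\bar w=A\bar x-b$, with associated space $\bar V$. Choose a chart $\bar\chi$ at $\bar x$ with values in the same component of $M$ as $\chi$. We have $\Phi\circ\chi=\Phi$ on the domain of $\chi$, and $\Phi$ maps $V$ onto $E$. The same is true of every chart, so all points in the image of a chart are regular.

The nonregular points of $M$ form a countable union of complex manifolds, on each of which $\Phi$ has constant rank less than $\dim E$. Their image is covered by countably many complex submanifolds of positive codimension in $E$. Each of these meets $E\cap\mathrm i\mathbb R^m$ in a set of measure zero. We may thus choose a purely imaginary $\theta$ for which every point of $\Gamma_\theta$ is regular.

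Take $v\in\mathrm iV_{\mathbb R}$ and $\bar v\in\mathrm i\bar V_{\mathbb R}$ with $\Phi(v)=\Phi(\bar v)=\theta$. For a large real $s$, the points

$$p=\chi(v+sw),\qquad\bar p=\bar\chi(\bar v+s\bar w)$$

are defined and lie in $\Gamma_\theta$. By Proposition 4.5 they are joined by a path in this smooth curve. Cover the path by finitely many open subsets of $M$ in which $\Phi$ is a coordinate projection. We obtain a neighborhood $U$ of $p$ in $M$ such that every $q\in U$ is joined to the image of $\bar\chi$ by a path of regular points of $\Gamma_{\Phi(q)}$.

By (6) there are $\tau\in\mathbb R$ and $\kappa\in V_{\mathbb Z}$ such that $\mathrm i\tau w-2\pi\mathrm i\kappa$ is as close to $v$ as we wish. For a suitable choice,

$$q:=\chi\big((s+\mathrm i\tau)w-2\pi\mathrm i\kappa\big)=\chi\big((s+\mathrm i\tau)w\big)-2\pi\mathrm i\kappa$$

lies in $U$. Translate the path starting at $q$ by $2\pi\mathrm i\kappa$. The result is a path of regular points of $\Gamma_0$ starting at $\chi((s+\mathrm i\tau)w)$. By Proposition 3.4(a), it ends at a point $\tilde\chi(\tilde v)$, where $\tilde\chi$ is a chart at $\bar x$. Since $\Phi(\tilde v)=0$, we have $\tilde v\in\bar V\cap W=\mathbb C\bar w$.

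The solutions $\chi(tw)$ and $\tilde\chi(t\bar w)$, each defined on a half-plane, therefore lie in the same component of the regular part of $\Gamma_0$. The continuation principle and (4) give the result. □

Hypothesis (G) fails for some important rational matrices, such as those of transportation problems. For rational matrices it can be dropped.

**Proposition 5.2.** *Proposition 5.1 remains true if* (G) *is replaced by the assumption that $A$ is rational.*

**Proof.** For $u\in\mathbb C^m$, let $v$ be its $V$-component in (3), and put $\zeta(u)=(v_{[1]},\dots,v_{[k]})$. The linear map $\zeta$ is rational, and $\zeta(Ay-tb)=-t\sigma$. For a suitable integer $N\geqslant1$, the entries of $z=\exp(N\zeta(u))$ are Laurent monomials in $\lambda=e^u$. They are algebraically independent on $L$, because $\zeta\circ\chi$ is an open map.

The function field of $L$ is thus a finite extension of $\mathbb C(z)$. Multiplying a generic linear form in $\lambda$ by a polynomial in $z$, we obtain a generator $h$ of this extension whose monic minimal polynomial $\Pi(z,X)$ has coefficients in $\mathbb C[z]$. Along any solution of (1), $z$ equals $z(t):=\exp(-Nt\sigma)$. By (H2), distinct monomials in $z(t)$ have distinct rates of decay. In particular, no nonzero polynomial vanishes identically along $z(t)$.

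We claim that, for $\operatorname{Re}t$ large, each root of $\Pi(z(t),\cdot)$ is an absolutely convergent series

$$\sum_\omega a_\omega e^{-\omega t},\tag{7}$$

whose exponents are rational combinations of the $\sigma_j$, with only finitely many below any bound.

Indeed, the discriminant of $\Pi$ is its dominant term times $1+\sum_{\gamma\in F}c_\gamma z^\gamma$, where $F$ is a finite subset of the half-space $\gamma'\sigma>0$. Choose a basis $\gamma^1,\dots,\gamma^k$ of $\mathbb Q^k$ in this half-space whose cone contains $F$, and scale it so that it generates a lattice containing $\mathbb Z^k$. Use the variables $q_j=z^{\gamma^j}$, in which the entries of $z$ are Laurent monomials. The discriminant has no zero on a small product of punctured discs $0<|q_j|<\delta$. There the roots form a finite unramified covering and have at most polynomial growth in the $1/|q_j|$. Each root is therefore a Laurent monomial times a convergent power series in $q_1^{1/N'},\dots,q_k^{1/N'}$, for some integer $N'$. This proves the claim.

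Let $\lambda(t)=\exp\chi(tw)$, and let $R(t,X)$ be the monic polynomial in $X$ whose roots are the distinct continuations of $h(\lambda(t))$. These are among the roots of $\Pi(z(t),\cdot)$. Each coefficient $a(t)$ of $R$ is single-valued outside a discrete set and is $O(e^{C|\operatorname{Re}t|})$ for some $C$, so it is entire. It has an expansion (7), and

$$a_\omega=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Ta(s+\mathrm i\tau)e^{\omega(s+\mathrm i\tau)}\,\mathrm d\tau$$

for large $s$. By Cauchy's theorem the right-hand side does not depend on $s$. Letting $s\to-\infty$ gives $a_\omega=0$ for $\omega>C$, so the expansion is finite. Hence $R(t,X)=\hat R(-t\sigma,X)$, where the coefficients of $\hat R(\zeta,X)$ are finite combinations of functions $e^{\gamma'\zeta}$ with $\gamma\in\mathbb Q^k$.

The function $H(u)=\hat R(\zeta(u),h(e^u))$ is holomorphic on $M$. The composition $H\circ\chi$ vanishes at the points $tw$, and is periodic under $2\pi\mathrm iN''V_{\mathbb Z}$ for some integer $N''\geqslant1$. By (6) it vanishes on $sw+\mathrm iV_{\mathbb R}$ for large $s$, and therefore identically. So $H$ vanishes on a whole component of $M$.

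Take a chart $\bar\chi$ at $\bar x$ with values in this component, and put $\bar w=A\bar x-b$ and $\bar\lambda(t)=\exp\bar\chi(t\bar w)$. Then $h(\bar\lambda(t))$ is a root of $R(t,\cdot)$, so it is a continuation of $h(\lambda(t))$. Each $\lambda_i^{\pm1}$ is a polynomial in $h$ with coefficients in $\mathbb C(z)$. Along a path avoiding $t=0$ and the poles of these coefficients, $\lambda(t)$ thus continues to $\bar\lambda(t)$ with no entry vanishing. Taking logarithms, $Ay(t)-tb$ continues to $\bar\chi(t\bar w)$ plus a constant vector. This gives (4), with a possibly different $\bar d$. □

We can now collect our conclusions.

**Theorem 5.3.** *Suppose that $A$ is rational or that* (G) *holds. Suppose also that* (H1) *and* (H2) *hold, as they do for all $b\notin N_A$ and all admissible $c$. Then the terminal points are exactly the signed centroids, and each such point $\bar x$ is the limit of a branch*

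$$\tilde x(r)=\bar x+r\bar d+\eta(r)$$

*with $\bar d\in\mathbb C^n$ and $\eta(r)$ decaying exponentially. If moreover $c$ is nondegenerate, the following are equivalent:*

(a) *$\bar x$ is a vertex of $P$;*

(b) *$\bar x$ is a terminal point lying in $P$;*

(c) *$\bar x$ is the limit of a branch whose multipliers stay bounded as $r\downarrow0$.*

**Proof.** The first part follows from Lemma 3.1 and Propositions 3.3, 5.1 and 5.2. Proposition 2.2 then gives the equivalence of (a) and (b). If $\bar x\in P$, the displayed branch has bounded multipliers. Conversely, if $A_i\bar x>b_i$, the $i$th multiplier is unbounded along any branch tending to $\bar x$. □

**Remark.** We do not know whether (G) can be removed when $A$ is irrational.

## 6. Rational polyhedra

Hypothesis (H2) excludes rational pairs $(A,b)$ as soon as $k\geqslant2$. For such data we can instead ask that the objective be generic, and then no nondegeneracy of $P$ is needed. The square in Section 1 shows that some objectives must be excluded.

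**Theorem 6.1.** *Let $A$ and $b$ be rational. There is a nonzero polynomial $Q$ such that, for every admissible $c$ with $Q(c)\neq0$, the terminal points lying in $P$ are exactly the vertices of $P$.*

**Proof.** Degenerate objectives lie in finitely many hyperplanes. By Proposition 2.2, it is thus enough to reach a given vertex $\bar x$ for all $c$ outside an algebraic hypersurface. Multiplying $(A,c)$ and $b$ by positive integers only rescales $x$ and $r$, so we may assume that $A$, $b$ and $\bar x$ are integral.

Put $s_i=b_i-A_i\bar x\geqslant0$. In the variables $z=e^{y-t\bar x}$ and $q=e^{-t}$, equation (1) becomes

$$F(z,q):=-\sum_{i\in I}z^{A_i}q^{s_i}A_i'=c .$$

The map $F$ is a morphism from $(\mathbb C\setminus\{0\})^n\times\mathbb C$ to $\mathbb C^n$. Its restriction to $D=\{q=0\}$ is dominant, since its Jacobian at $z=(1,\dots,1)$ is the nonsingular matrix $-\sum_{s_i=0}A_i'A_i$.

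A morphism of complex varieties is a locally trivial topological fibration over some dense Zariski open subset of its target [17, Corollaire 5.1]. Let $U$ be such a set for $F$. After shrinking $U$ we may also assume that, over $U$, the map $F$ is a submersion and $F|_D$ is a surjective finite unramified covering.

Let $Y$ be the union of those connected components of fibers over $U$ which meet $D$. Over a small ball $B\subset U$, the fibration is trivial and $D$ is a union of continuous sections. Hence $Y\cap F^{-1}(B)$ is a union of components of $F^{-1}(B)$. Thus $Y$ is nonempty, open and closed in $F^{-1}(U)$. The latter set is connected, being Zariski open in an irreducible variety. So every component of every fiber over $U$ meets $D$.

Let $c\in U$ be admissible, and let $C$ be the component of $F^{-1}(c)$ containing the trajectory. Near a point of $C\cap D$, the smooth curve $C$ is the graph of a holomorphic function $z(q)$. The curve $C\setminus D$ is connected, so each component of its preimage in the variables $(y,t)$ covers it. The component containing the trajectory therefore contains the graph of

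$$y(t)=t\bar x+\log z(e^{-t}),\qquad\operatorname{Re}t\text{ large},$$

for some determination of $\log z(q)$ near $q=0$. By the continuation principle, $\bar x$ is a terminal point. □

## 7. Recovering the program from its optimal values

We finish by showing that, generically, even the scalar function $\varphi(r):=f_r(x(r))$ determines the whole program. Identifiability from optimal values has been studied for transportation costs, with known constraints and varying marginals [7]. Here only $r$ varies, and the size of the program is also unknown.

Suppose that (LP) and its dual have unique solutions. Then exactly $n$ constraints are active at $x^*$, and we take the corresponding quantities $\xi_j=A_jx-b_j$ as coordinates. The program becomes

$$\min_\xi\Big\{\alpha-\gamma'\xi:\ \xi\leqslant0,\ \sum_ja_{ij}\xi_j\leqslant s_i,\ i=1,\dots,k\Big\},$$

with $\gamma>0$ and $s>0$. We call $(\alpha,\gamma,a,s)$ the *optimal tableau*, and we put $p_j:=(a_{ij}/\gamma_j)_i\in\mathbb R^k$. Consider the hypothesis

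(R) the primal and dual solutions are unique, the numbers $s_1,\dots,s_k$ are linearly independent over $\mathbb Q$, and the vectors $p_1,\dots,p_n$ are nonzero and distinct.

**Theorem 7.1.** *If two programs satisfy* (R) *and their functions $\varphi$ agree on an open interval, then they have the same size and the same optimal tableau, up to the order of rows and columns.*

**Proof.** By analyticity the two functions agree on $(0,\infty)$. We show how to recover the tableau from $\varphi$. With $\xi=rd$, $z_i=e^{-s_i/r}$ and $a_i$ the $i$th row of $a$,

$$f_r=\alpha+r\Big[\sum_j(e^{d_j}-\gamma_jd_j)+\sum_iz_ie^{a_id}\Big].$$

For $z$ near $0$ the bracket has a holomorphic stationary point $d(z)$ with $d(0)=\log\gamma$. Its stationary value $\Theta(z)=\sum_\kappa\Theta_\kappa z^\kappa$ satisfies $\partial_i\Theta=e^{a_id(z)}\neq0$. For small $r$ we get

$$\varphi(r)=\alpha+r\sum_{\kappa\in\mathbb N^k}\Theta_\kappa e^{-\kappa's/r}.$$

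The exponents $\kappa's$ are distinct, and finitely many lie below any bound. So $\varphi$ determines $\alpha$, the exponents which occur with a nonzero coefficient, and these coefficients. Among the positive exponents which occur, the $s_i$ are exactly those which are not sums of two or more of them. This determines $k$, $s$ and $\Theta$.

Use $\lambda_i=z_i\partial_i\Theta$ as local coordinates at $z=0$. Stationarity reads $e^{d_j}=\gamma_j(1-p_j'\lambda)$. Differentiating $\log\partial_i\Theta=\sum_ja_{ij}d_j$ gives

$$-\Big(\frac{\partial\log\partial_i\Theta}{\partial\lambda_l}\Big)_{i,l}=\sum_{j=1}^n\frac{\gamma_j\,p_jp_j'}{1-p_j'\lambda}.$$

This rational matrix function is therefore determined by $\varphi$. By (R) it has poles along $n$ distinct hyperplanes, which give $n$ and the $p_j$. The residues give the $\gamma_j$, and hence $a$. □

**Remark.** The independence of the slacks cannot be omitted. Minimize $-x_1-x_2$ subject to $x_1\leqslant\beta$ for $\beta$ in one list and $x_2\leqslant\beta'$ for $\beta'$ in another. Then

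$$\varphi(r)=2r+r\log\sum_{\beta,\beta'}e^{-(\beta+\beta')/r}.$$

Two copies of $(1,\dots,6)$ and the Sicherman dice $(1,2,2,3,3,4)$, $(1,3,4,5,6,8)$ have the same distribution of sums [6]. They give the same function $\varphi$ but different tableaux.
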